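\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Extended rank regression can be inconsistent\\ for rounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended rank likelihood provides inference for a monotonically transformed linear model without an estimate of the transformation. Under regularity conditions it is efficient for continuous and for binary outcomes, and Hoff and Basu expect efficiency for all types of ordinal data. We study the limits of this expectation when there is one feature, the slope is positive, and the latent outcome is rounded to a grid of fixed width. For a linear trend spanning $K$ grid cells, with $K\to\infty$ and $K=o(n)$, the posterior mean and the likelihood maximizer have a relative bias of order $K/n$, with an explicit positive constant. They are efficient if and only if $K=o(\sqrt n)$. For every sufficiently small fixed slope they are inconsistent. For a fixed slope and a nondegenerate i.i.d.\ feature with a finite $q$th moment, they are efficient if $q>1$. If $q<1$ their error is $O_p(n^{-q/(1+q)+\eta})$ for every $\eta>0$, and the exponent $q/(1+q)$ cannot be improved. The failures are caused by ties: with a strictly increasing transformation, both estimators have relative error $O_p(n^{-1/2})$ in both designs.

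\smallskip
\noindent\textit{Keywords:} grouped data, incidental parameters, ordinal data, rank likelihood, semiparametric efficiency, transformation model.
\end{abstract}

\section{Introduction}

A regression model for an ordinal outcome can be obtained by supposing that $Y_i=G(Z_i)$, where $Z_1,\ldots,Z_n$ follow a normal linear model with unit variance and $G$ is unknown and non-decreasing. Whatever $G$ may be, the data reveal that $Z_i<Z_j$ whenever $Y_i<Y_j$. The probability of these inequalities, as a function of the regression coefficient $\beta$, is the extended rank likelihood (ERL). If $G$ is strictly increasing then the ERL is the probability of the observed ranks, and its score has mean zero. If there are ties then the ERL ignores the mechanism that decides which inequalities are revealed, although this mechanism depends on the latent variables.

To see that the omission matters, consider a linear trend that is rounded up to an integer:
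\[
Y_i=\lceil \beta i+\varepsilon_i\rceil,\qquad \varepsilon_1,\ldots,\varepsilon_n\sim\text{i.i.d. }N(0,1).
\]
Without the rounding, the ERL estimates $\beta$ at rate $n^{-1/2}$. We will show that with the rounding, for every small enough $\beta>0$, the ERL posterior distribution concentrates on a fixed closed interval lying to the right of $\beta$. The model is correctly specified and $\beta$ is a scalar, yet the coverage of the posterior intervals tends to zero.

The rank likelihood for the normal linear model is due to \citet{pettitt82}, and its extension to ties to \citet{pettitt84} and \citet{hoff07}. A similar sum over compatible rankings was used for proportional hazards by \citet{kp73}. For continuous data, the efficiency of the ranks was studied by \citet{br97} for transformation models and by \citet{hnw14} for Gaussian copulas. In copula models with ties, \citet{murray13} give a posterior consistency result, and \citet{fg26} treat the ERL as a generalized likelihood and obtain posterior concentration under a separation condition. The closest work is that of \citet{hb26}. They prove that the ERL posterior mean, which they call the PERLE, is efficient for binary outcomes when the features are i.i.d.\ with six finite moments. They also state the expectation that the PERLE, or another estimator based on the ERL, is efficient for every ordinal data type. Our examples do not contradict their theorem. They show that an extension to all ordinal data must restrict the features, for the PERLE and for the ERL maximizer alike, and they locate the restriction in the case of rounded data.

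The bias that we find is an incidental parameter bias in the sense of \citet{ns48}, even though the ERL displays no nuisance parameters. For independent strata of size $m$, biases of order $1/m$ in profile and integrated likelihoods are well understood \citep{sartori03,hn04,ab09}, and we borrow from that literature the use of a second-order expansion and of differentiated score identities. The ERL does not factor over strata. Its implicit thresholds are coupled and ordered, categories can be empty, and the number of thresholds can be proportional to $n$. We deal with these features by integration by parts on the constraint set, in place of a Laplace approximation.

Section 2 describes the model and two properties of the constrained latent variables. In Section 3 we show that the ERL score differs from an unbiased score by at most about the number of distinct outcomes, and that for evenly spread designs each category adds a positive constant to the score. Section 4 applies these results to a linear trend and to a heavy-tailed feature. Section 5 is a discussion, and proofs are given in the appendix.

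\section{Rank-based inference for rounded data}

\subsection{Model and estimators}

Let $x_1,\ldots,x_n$ be independent scalar features, which may be nonrandom, and let $\varepsilon_1,\ldots,\varepsilon_n$ be i.i.d.\ standard normal and independent of the features. For a true slope $\beta>0$, put
\[
\mu_i=x_i\beta,\qquad Z_i=\mu_i+\varepsilon_i,\qquad Y_i=k\ \text{ if }\ t_{k-1}<Z_i\le t_k .
\]
The thresholds $\{t_k:k\in\mathbb Z\}$ satisfy $h\le t_k-t_{k-1}\le h'$ for fixed $0<h\le h'<\infty$. We call the grid \emph{regular} if $t_k=kh$. The analyst does not know the grid, and a strictly increasing relabeling of the outcomes changes nothing below.

Let $S=\{z\in\mathbb R^n:z_i<z_j\text{ whenever }Y_i<Y_j\}$. The ERL $L(\beta')$ is the probability of $S$ under the $N_n(\beta'x,I_n)$ distribution. Because $S$ is convex, $\log L$ is concave \citep[Lemma 2]{hb26}. Throughout, $\hat\beta$ denotes either the maximizer of $L$ or the PERLE, that is, the posterior mean under $L$ and a fixed $N(0,\tau^2)$ prior. Every result holds for both, and in each setting of Section 4 the maximizer exists with probability tending to one.

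The case $n=2$ suggests the direction of the bias. The sum and difference of $Z_1$ and $Z_2$ are independent, so the chance of a tie given the difference is a non-increasing function of $|Z_1-Z_2|$. This distance is stochastically smaller when the latent order disagrees with the order of the means than when it agrees. A tied pair has $L\equiv1$, so the ERL discards disagreements more often than agreements and sees too strong a signal.

\subsection{The score function}

Since $S$ is a cone, for $a>0$ the value $L(a\beta)$ is also the probability of $S$ under $N_n(\mu,a^{-2}I_n)$. Given the data, let $W$ have this normal distribution conditioned on $S$, and write $\av{\cdot}$ for expectation over $W$. The symbol $\E$ averages over the data as well. The score for $\log a$ is
\begin{equation}\label{eq:U}
U(a)=a\frac{d}{da}\log L(a\beta)=\sum_{i=1}^n\av{1-a^2(W_i-\mu_i)^2}.
\end{equation}
We always write $a=1+\delta$ and take $|\delta|\le1/2$. Our main tool for studying $W$ is the following form of integration by parts.

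\begin{lemma}\label{lem:ibp}
Let $e^{-V}$ be a probability density on a cone $\{z:z_i<z_j\text{ for }(i,j)\in\mathcal E\}$. Suppose that it extends smoothly to the boundary, and that it and its gradient have Gaussian tails. Let $v$ be a smooth vector field that, with its derivatives, grows at most exponentially. If $v_i\ge v_j$ on each face $\{z_i=z_j\}$, $(i,j)\in\mathcal E$, then
\[
\int (v^\top\nabla V)\,e^{-V}\le\int({\rm div}\,v)\,e^{-V}.
\]
Equality holds if $v_i=v_j$ on each such face.
\end{lemma}

A first consequence is that $W$ stays near the true latent vector, however widely the means are spread.

\begin{lemma}\label{lem:exp}
There is a constant $C$, depending only on $h$ and $h'$, such that
\[
\sum_{i:Y_i\le k}\av{e^{W_i}}\le C\sum_{i:Y_i\le k}e^{\mu_i},\qquad
\sum_{i:Y_i\ge k}\av{e^{-W_i}}\le C\sum_{i:Y_i\ge k}e^{-\mu_i}
\]
for every $k$, and $\sum_i\E e^{|W_i-Z_i|}\le Cn$.
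\end{lemma}

\section{Bias of the rank-based score}

\subsection{An upper bound for all designs}

We compare $U$ to the scores of the full likelihood. For $Y_i=k$, write $P_i=\Phi(t_k-\mu_i)-\Phi(t_{k-1}-\mu_i)$ and define
\[
g_i=\E[1-\varepsilon_i^2\mid x_i,Y_i],\qquad
\xi_{ij}=\partial\log P_i/\partial t_j,\qquad \xi_j=\sum_i\xi_{ij}.
\]
Thus $g_i$ is the score at $a=1$ of the submodel with slope $a\beta$ and thresholds $at_k$, and $\xi_j$ is the score for the $j$th threshold. All of these have mean zero.

Let $n_k$ be the number of observations in category $k$, let $m_k=\E n_k$, and let $\mathcal A=\{k:m_k\ge1\}$. Choose constants $b_k$, equal to zero for $k\notin\mathcal A$, to minimize
\[
J=\sum_i\E\ell_i^2,\qquad\text{where }\ \ell_i=g_i-\sum_k b_k\xi_{ik}.
\]
Then $\sum_i\ell_i$ is the efficient score, and $J\le2n$ the efficient information, when the thresholds in $\mathcal A$ are added to the submodel as nuisance parameters. Finally, let $\bar K$ be the expected number of distinct outcomes, let $\nu(\cdot)=\sum_i\Pr(\mu_i\in\cdot)$, and put $N=3+\sup_z\nu([z,z+1])$, so that $N\le n+3$.

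\begin{theorem}\label{thm:upper}
For each $\eta>0$ there is a constant $C$, depending only on $\eta$, $h$ and $h'$, such that for every $n$, design, slope $\beta>0$ and $|\delta|\le1/2$,
\[
\E\Big|U(1+\delta)-\sum_i\ell_i+\delta J\Big|\le CN^\eta(\bar K+n\delta^2).
\]
\end{theorem}

No moments of the features are required. The discrepancy at $\delta=0$ is therefore $o_p(\sqrt n)$ whenever $\bar K\le n^{1/2-c}$ for some $c>0$.

\subsection{The exact bias for flat designs}

We next show that a discrepancy proportional to the number of categories does occur.

\begin{definition}
On a regular grid, a design is \emph{flat over $K$ cells} if the $\mu_i$ lie in an interval of length $Kh$, and $\nu$ differs by at most one from $n/(Kh)$ times Lebesgue measure on every subinterval.
\end{definition}

Equally spaced features and i.i.d.\ uniform features are both flat, and $K$ need not be an integer. Let $p(z)=\Phi(z)-\Phi(z-h)$, and define the following integrals over $\mathbb R$:
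\[
I=\frac1h\int\frac{(p'')^2}{p},\quad
A=\int\frac{\phi(z)\phi(z-h)}{p(z)}\,dz,\quad
B=\int\frac{(p')^2}{p},\quad
\gamma(h)=\int\frac{\phi\,p''}{p}.
\]
The constant $I$ is the average of $\E[g_i^2\mid\mu_i]$ as $\mu_i$ ranges over one cell. The bias per category is
\begin{equation}\label{eq:kappa}
\kappa=\gamma(h)+\frac{\gamma'(h)}{A}\left(1-\sqrt{\frac{B}{B+4A}}\right).
\end{equation}

\begin{theorem}\label{thm:flat}
For every $h>0$, $\kappa>0$. Fix $h$, and consider a sequence of designs that are flat over $K$ cells, with $K\to\infty$ and $K/n\to0$. For any nonrandom $\delta=O(K/n+n^{-1/2})$,
\[
U(1+\delta)=\sum_ig_i-\delta nI+\kappa K+o_p(K+\sqrt n).
\]
\end{theorem}

The ERL in effect uses the largest latent value of each category as a threshold. The first term of \eqref{eq:kappa} comes from the observation that is thereby placed on the edge of its cell, and the second comes from the fluctuation of these thresholds around the true ones. The number $n/K$ of observations per cell may diverge arbitrarily slowly in Theorem \ref{thm:flat}. This is what allows us to deduce inconsistency.

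\section{Examples}

\subsection{A linear trend}

Let $x_i=i$ and let the grid be regular. This design is flat over $K=n\beta/h$ cells. The submodel with score $\sum_ig_i$ has information $nI+o(n)$, so $1/I$ is a lower bound for the asymptotic variance of $\sqrt n(\tilde\beta/\beta-1)$ among regular estimators $\tilde\beta$.

\begin{theorem}\label{thm:trend}
Let $x_i=i$ and $t_k=kh$, and let $\beta=\beta_n$ satisfy $\beta\to0$ and $n\beta\to\infty$. Then
\[
\frac{\hat\beta}{\beta}-1=\frac{1}{nI}\sum_ig_i+\frac{\kappa K}{nI}+o_p\big(K/n+n^{-1/2}\big).
\]
If $K/\sqrt n\to c<\infty$, then $\sqrt n(\hat\beta/\beta-1)\stackrel d\to N(c\kappa/I,1/I)$, and the coverage of the equal-tailed $1-\alpha$ posterior interval tends to
\[
\Phi(z_{1-\alpha/2}-c\kappa/\sqrt I)-\Phi(-z_{1-\alpha/2}-c\kappa/\sqrt I).
\]
If $K/\sqrt n\to\infty$, then $\sqrt n(\hat\beta/\beta-1)\stackrel p\to\infty$ and the coverage tends to zero.
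\end{theorem}

In this setting $\hat\beta$ has the efficient limit distribution exactly when $K=o(\sqrt n)$. With a fixed slope, $K$ is proportional to $n$ and the bias persists.

\begin{theorem}\label{thm:incons}
Let $x_i=i$ and $t_k=kh$. For every $\eta>0$ there is a $\beta_0=\beta_0(h,\eta)>0$ such that, for each fixed $\beta\in(0,\beta_0)$, the interval
\[
\Big[\beta+\Big(\frac{\kappa}{hI}-\eta\Big)\beta^2,\ \ \beta+\Big(\frac{\kappa}{hI}+\eta\Big)\beta^2\Big]
\]
contains $\hat\beta$ with probability tending to one, and its posterior probability tends to one in probability. In particular, taking $\eta<\kappa/(hI)$ shows that $\hat\beta$ and the posterior distribution are inconsistent.
\end{theorem}

\subsection{A heavy-tailed feature}

Now let the features be i.i.d., and fix their distribution, the slope and the grid. Let $\ell_i^*$ be the residual from the $L_2$ projection of $g_i$ on the closed span of $\{\xi_{ik}:k\in\mathbb Z\}$, and let $I^*=\E\ell_i^{*2}$. As $I^*$ is the limit of the informations in a sequence of parametric submodels, $\beta^2/I^*$ is a lower bound for the asymptotic variance of regular estimators of $\beta$. The number of distinct outcomes is now governed by the tails of the feature.

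\begin{theorem}\label{thm:iid}
Fix $\beta>0$ and the grid, and let $x_1,x_2,\ldots$ be i.i.d.\ and nondegenerate, with $\E|x_i|^q<\infty$ for some $q>0$. Then $I^*>0$, and the following hold.
\begin{enumerate}
\item[(a)] If $q>1$, then $\hat\beta/\beta-1=\sum_i\ell_i^*/(nI^*)+o_p(n^{-1/2})$, and so $\hat\beta$ is efficient.
\item[(b)] If $q\le1$, then $\hat\beta-\beta=O_p(n^{-q/(1+q)+\eta})$ for every $\eta>0$.
\item[(c)] If $q<1$ and the grid is regular, then for every sequence $r_n=o(n^{-q/(1+q)})$ there is a feature distribution satisfying these assumptions for which
\[
\limsup_{n\to\infty}\Pr(\hat\beta-\beta>r_n)=1.
\]
\end{enumerate}
\end{theorem}

The worst-case exponent of the convergence rate under a $q$th moment is thus $\min\{1/2,q/(1+q)\}$, and the transition occurs at one moment. The slow rate in (c) is not due to a lack of information. If we keep only the observations whose features lie in a fixed bounded set on which the feature is nondegenerate, then (a) applies and the same procedure is $\sqrt n$-consistent. Discarding data improves the rate.

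\subsection{The same designs without ties}

Neither design is difficult for the ordinary rank likelihood.

\begin{theorem}\label{thm:noties}
Suppose instead that $Y_i=G(Z_i)$ with $G$ strictly increasing. Assume either that $x_i=i$ with $\beta=\beta_n$ bounded and $n\beta\to\infty$, or that $\beta>0$ is fixed and the features are i.i.d.\ from a fixed nondegenerate distribution. Then $\hat\beta/\beta-1=O_p(n^{-1/2})$.
\end{theorem}

\section{Discussion}

Continuous and binary outcomes avoid the bias studied here for different reasons. With continuous outcomes the ERL is a true marginal likelihood, and with binary outcomes there is only one threshold. Rounded outcomes can have many thresholds and many ties at once, so good behavior at the two extremes does not carry over to them automatically.

The number of distinct outcomes should not be used alone as a diagnostic. Our cells have widths comparable to the error standard deviation, so a large $K$ means that the regression function ranges over many standard deviations. Trends and heavy-tailed features produce this situation. Finely recorded outcomes with a moderate signal do not, and our results give no reason to doubt the data analyses of \citet{hb26}.

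Several questions remain. The upper bounds cover one feature, and step functions whose cell widths are bounded above and below. At $q=1$ we have determined the exponent of the rate but not whether efficiency holds. The lower bound in Theorem \ref{thm:iid}(c) is along a subsequence, and Theorem \ref{thm:incons} covers only small slopes. Both of these restrictions arise because we determine the sign of the bias only when cells contain many observations. It would be of interest to know whether $\E U(1)\ge0$ for every design and every $G$.

\appendix
\section*{Proofs}

We first prove the two lemmas and deduce the results of Section 4 from Theorems \ref{thm:upper} and \ref{thm:flat}. The longer proofs of those two theorems follow. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem:ibp}]
By the divergence theorem, $\int({\rm div}\,v-v^\top\nabla V)e^{-V}$ is the outward flux of $ve^{-V}$. On the face $\{z_i=z_j\}$, the outward component of $v$ is $(v_i-v_j)/\sqrt2$.
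\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Apply Lemma \ref{lem:ibp} to $W$ with $v_i(z)=e^{z_i}1\{Y_i\le k\}$. With sums over $\{i:Y_i\le k\}$, it gives $\sum\av{e^{W_i}a^2(W_i-\mu_i)}\le\sum\av{e^{W_i}}$. Hence
\[
\sum\av{e^{W_i}}\le\sum\av{e^{W_i}\{2-a^2(W_i-\mu_i)\}}\le C\sum e^{\mu_i},
\]
because $e^z(2-a^2z)$ is bounded above. It follows that
\[
\sum_i\E e^{W_i-Z_i}\le e^{h'}\sum_k\E\sum_{i:Y_i=k}e^{W_i-t_k}
\le C\sum_i\E\sum_k e^{\mu_i-t_k}\Phi(t_k-\mu_i)\le Cn,
\]
since the thresholds are at least $h$ apart. The remaining bounds follow by reflection.
\end{proof}

The passage from scores to estimators uses a standard concavity argument, as in \citet{hp93}.

\begin{lemma}\label{lem:concave}
Let $\beta$ be bounded, $r_n\to0$, $X_n=O_p(1)$ and $I_0>0$. Suppose that for each fixed $u\in\mathbb R$,
\[
U(1+ur_n)=nr_n\{I_0(X_n-u)+o_p(1)\}.
\]
Parameterize the slope as $\beta(1+ur_n)$. The posterior distribution of $u-X_n$ converges weakly, in probability, to $N(0,1/I_0)$ if $r_n=n^{-1/2}$, and to a point mass at zero if $\sqrt n\,r_n\to\infty$. In both cases $\hat\beta/\beta-1=r_n\{X_n+o_p(1)\}$.
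\end{lemma}

\begin{proof}
The log prior has derivative $O(r_n)$ in $u$. So the derivatives of the log likelihood and of the log posterior, divided by $nr_n^2$, both equal $I_0(X_n-u)+o_p(1)$. They are monotone in $u$, so the approximation is uniform on compact sets. This locates the maximizer, and integrating it gives the shape of the posterior on compact sets. With probability tending to one, monotonicity also shows that outside $[X_n-1,X_n+1]$ the posterior density decays exponentially, at a rate of at least $nr_n^2I_0/2$. This gives convergence of the distribution and of its mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trend}]
The function $\E[g_i^2\mid\mu_i]$ is smooth and periodic in $\mu_i$, with average $I$. Integration by parts shows that, for any flat design,
\begin{equation}\label{eq:info}
\sum_i\E g_i^2=nI+O(K+n/K).
\end{equation}
The $g_i$ have bounded fourth moments, so $\sum_ig_i/\sqrt n\stackrel d\to N(0,I)$. It suffices to consider subsequences along which $K/\sqrt n$ converges in $[0,\infty]$. Take $r_n=n^{-1/2}$ if the limit is finite and $r_n=K/n$ otherwise. By Theorem \ref{thm:flat}, Lemma \ref{lem:concave} applies with $X_n=(\sum_ig_i+\kappa K)/(nIr_n)$, and all of the claims follow.
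\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:incons}]
Write $l(\delta)=\log L(\beta(1+\delta))$. We first show that, for fixed $\beta$ and $|\delta|\le1/2$,
\begin{equation}\label{eq:var}
{\rm Var}[l(\delta)]=O(n\log^6n).
\end{equation}
Let $l_{-i}$ be computed without observation $i$. The set $S$ contains the product of the true cells, so $0\le l_{-i}-l\le-l\le C\sum_j(1+\varepsilon_j^2)$.

Suppose that $\max_j|\varepsilon_j|\le\log n$, which fails with probability smaller than any power of $n$. For the sample without $i$, Lemma \ref{lem:exp} gives $\av{e^{|W_j-Z_j|}}\le Cn^2$. So for large $n$, the set on which $\max_j|W_j-Z_j|\le4\log n$ has conditional probability at least $1/2$. Put $R=5\log n$. On this set, transform each $W_j$ with $Y_j\le Y_i$ by the increasing map that is the identity below $Z_i-R$ and sends $[Z_i-R,Z_i+R]$ linearly onto $[Z_i-R,Z_i-1]$. Transform the other coordinates by the mirror image of this map about $Z_i$. The transformation is injective, and any $W_i\in(Z_i-1,Z_i+1)$ completes the result to a point of $S$.

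Only coordinates with $|\mu_j-\mu_i|\le C\log n$ can move, and there are $O(\log n)$ of these. Each changes the log density by $O(\log^2n)$ and has a Jacobian factor of at least $1/3$. The interval for $W_i$ has probability at least $e^{-C\log^2n}$. Therefore $l_{-i}-l\le C\log^3n$. The Efron--Stein inequality ${\rm Var}[l]\le\sum_i\E(l-l_{-i})^2$ \citep[Theorem 3.1]{blm13} now gives \eqref{eq:var}.

Let $\delta_j=\kappa\beta/(hI)+j\eta\beta/3$ for $j=\pm1,\pm2$. We claim that for each sufficiently small $\beta$, the event
\[
U(1+\delta_{-1})\ge nI\eta\beta/6,\qquad U(1+\delta_1)\le-nI\eta\beta/6
\]
has probability at least $1/2$ for all large $n$. If not, the probability would be below $1/2$ along a sequence with $\beta\to0$ and $n\ge\beta^{-3}$. Along this sequence $\sqrt n=o(K)$, and Theorem \ref{thm:flat} shows that the probability tends to one, a contradiction.

Fix such a $\beta$. By concavity, $l(\delta_{-1})-l(\delta_{-2})$ and $l(\delta_1)-l(\delta_2)$ exceed $cn$ with probability at least $1/2$. By \eqref{eq:var}, they exceed $cn/2$ with probability tending to one. On that event $l'\ge c'n$ to the left of $\delta_{-2}$ and $l'\le-c'n$ to the right of $\delta_2$, for some $c'>0$. The same holds for the log posterior with $c'/2$. The maximizer thus lies in $[\delta_{-2},\delta_2]$, and the posterior mean of the distance from $\delta$ to this interval is $O(1/n)$.
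\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Since $\mu_1$ is nondegenerate, there is a bounded function $F$ with $\E[F(\mu_1)\phi(t_0-\mu_1)]=0$ and $\E[F(\mu_1)(t_0-\mu_1)\phi(t_0-\mu_1)]\ne0$. The variable $F(\mu_1)1\{Y_1\le0\}$ is orthogonal to every $\xi_{1k}$ but not to $g_1$. Hence $I^*>0$.

The sets $\mathcal A$ increase to $\mathbb Z$, so $\ell_1\to\ell_1^*$ in $L_2$. Consequently $J/n\to I^*$ and $\sum_i(\ell_i-\ell_i^*)=o_p(\sqrt n)$. Also $\bar K\le C(1+R)+n\Pr(|Z_1|>R)$ for every $R>0$, which gives $\bar K=O(n^{1/(1+q)})$. We now combine Lemma \ref{lem:concave} with Theorem \ref{thm:upper}, used with a sufficiently small exponent. Part (a) follows by taking $r_n=n^{-1/2}$. Part (b) follows by taking $r_n=n^{-q/(1+q)+\eta}$ and $X_n=0$, where we may assume that $\eta<q/(1+q)$.

For (c), write $r_n=\omega_nn^{-q/(1+q)}$ with $\omega_n\to0$. By enlarging $r_n$ we may assume that $\omega_n\ge1/\log n$. For sample sizes $n(2)<n(3)<\cdots$, put
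\[
R_j=\omega_{n(j)}^{1/2}\,n(j)^{1/(1+q)},\qquad \pi_j=jR_j/n(j).
\]
Note that $\pi_jR_j^q=j\omega_{n(j)}^{(1+q)/2}$. Choose each $n(j)$ so large that $R_j\ge1$, $j\le\log n(j)$ and $\pi_jR_j^q\le2^{-j}$, and that $2R_i\le\log n(j)$ and $n(i)\pi_j\le2^{-j}$ for all $i<j$. Let the feature be uniform on $(R_j,2R_j)$ with probability $\pi_j$, and uniform on $(0,1)$ with the remaining probability. Its $q$th moment is finite.

Take $n=n(j)$, $\delta=2r_n/\beta$ and $K=\beta R_j/h$, and let $j\to\infty$. Then $\sqrt n+n\delta=o(K)$ and $K\delta\to\infty$. With probability tending to one, no feature comes from a component beyond the $j$th, and the number from the $j$th is between $jR_j/2$ and $2jR_j$. Condition on this event and on which observations come from the $j$th component.

These observations form a design that is flat over $K$ cells, with of order $j$ observations per cell. By Theorem \ref{thm:flat}, their own score at $1+\delta$ is $\kappa K+o_p(K)$. The other observations have features in $[0,\log n]$, so their $\bar K$ is $O(\log n)$. By Theorem \ref{thm:upper}, their own score is $o_p(K)$.

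The law of $W$ for the whole sample is the product of the laws for the two subsamples, conditioned on the constraints between them. The two sets of means are at least $\beta R_j/2$ apart for large $j$. So by Lemma \ref{lem:exp}, these constraints fail under the product law with expected probability at most $Cne^{-cR_j}$. Under the product law, $\sum_i\{1-a^2(W_i-\mu_i)^2\}$ has second moment $O(n^2)$. By the Cauchy--Schwarz inequality, the conditioning changes its mean by $o_p(1)$. Thus $U(1+\delta)=\kappa K+o_p(K)$.

By concavity, with probability tending to one the log likelihood and log posterior have derivative at least $\kappa K/2$ everywhere to the left of $\delta$. Then $\hat\beta/\beta-1\ge\delta-2/(\kappa K)>\delta/2$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noties}]
With probability tending to one there are at least $cn$ disjoint pairs $(i,j)$ with $c\le|\mu_i-\mu_j|\le C$. For the trend, use pairs at lag $\lceil1/\beta\rceil$. For i.i.d.\ features, use a positive fraction of the pairs $(2i-1,2i)$. Condition on the features. The orders within these pairs are independent binary functions of the ranks, with probabilities $\Phi(a(\mu_i-\mu_j)/\sqrt2)$ under the slope $a\beta$. Since $L$ is now the probability of the ranks, and taking a function of the data can only increase Hellinger affinity,
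\[
\E\sqrt{L(\beta(1+\delta))/L(\beta)}\le e^{-cn\delta^2}.
\]
By Markov's inequality, except with probability $Ce^{-cu^2}$, the log likelihood at both points $\delta=\pm u/\sqrt n$ is at least two below its value at zero. For large $n$, the log posterior there is then at least one below its value at zero. Concavity confines the maximizer to $[-u/\sqrt n,u/\sqrt n]$, and likewise the interval on which the posterior density is within a factor $e$ of its maximum. The mean of a log-concave density differs from its mode by at most a constant times the length of that interval.
\end{proof}

\subsection*{Preliminaries for Theorems \ref{thm:upper} and \ref{thm:flat}}

Fix a small $\eta>0$. We write $X\lesssim Y$ if $X\le C_\eta N^{C\eta}Y$, where the constant $C$ in the exponent does not depend on $\eta$. In particular, powers of $\log N$ and of $\exp\{(\log N)^{2/3}\}$ are $\lesssim1$. We write $i\in k$ for $Y_i=k$, and call $k$ \emph{occupied} if $n_k\ge1$. The occupied categories just below and above $k$ are $k^-$ and $k^+$. Since $m_k\le CN$ and $\Pr(n_k\ge1)\ge1-e^{-m_k}$, we have $n\le CN\bar K$.

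\paragraph{Truncated normal distributions.}
Let $e^{-V_i(l,u)}$ be the probability of $(l,u)$ under $N(\mu_i,a^{-2})$. For this distribution truncated to $(l,u)$, let $w_i^-$ and $w_i^+$ be the values of the density at $l$ and $u$, and let $\bar z_i$ be the mean. Differentiation, together with $w_i^--w_i^+=a^2(\bar z_i-\mu_i)$, gives
\begin{equation}\label{eq:hess}
\nabla V_i=\begin{pmatrix}w_i^-\\-w_i^+\end{pmatrix},\qquad
\nabla^2V_i=w_i^-w_i^+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\begin{pmatrix}d_i^-&0\\0&d_i^+\end{pmatrix},
\end{equation}
where $d_i^-=a^2w_i^-(\bar z_i-l)$ and $d_i^+=a^2w_i^+(u-\bar z_i)$. If the interval contains the true cell of observation $i$, then $w_i^\pm\le C(1+|\varepsilon_i|)$. If its endpoints are within $h/4$ of those of the true cell, then the density varies on it by a factor of at most $Ce^{C|\varepsilon_i|}$, and so
\begin{equation}\label{eq:dlow}
d_i^\pm\ge ce^{-C|\varepsilon_i|}.
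\end{equation}

Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[-h/8,h/8]$ and vanishes outside $(-h/4,h/4)$. Put $b(z)=\sum_kb_k\chi(z-t_k)$ and
\[
f_i(z,a)=1-a^2(z-\mu_i)^2+a^2b(z)(z-\mu_i)-b'(z).
\]
Lemma \ref{lem:ibp} with $v_i(z)=b(z_i)$ turns \eqref{eq:U} into
\begin{equation}\label{eq:Uf}
U(a)=\sum_i\av{f_i(W_i,a)}.
\end{equation}
Let $\Gamma_i(l,u,a)$ be the mean of $f_i$ under the truncated distribution, and let $g_i(l,u,a)$ be the same quantity with $b$ replaced by zero. When arguments are omitted, functions are evaluated at the true cell and $a=1$. This agrees with the earlier meaning of $g_i$, and integration by parts gives $\Gamma_i=\ell_i$.

The substitution $z=l+s(u-l)$ writes $\Gamma_i$ as a mean over $s\in[0,1]$, with weights proportional to $\exp\{-a^2(z-\mu_i)^2/2\}$. It follows that $\Gamma_i$ extends smoothly to all real $l$ and $u$. Its derivatives up to order three are bounded by $1+\max_k|b_k|$ times a polynomial in $|l-\mu_i|$ and $|u-\mu_i|$. For $g_i$ the first factor is absent. Also, $\partial_u\Gamma_i=w_i^+\{f_i(u,a)-\Gamma_i\}$ and $\partial_l\Gamma_i=w_i^-\{\Gamma_i-f_i(l,a)\}$. With $b=0$ these give
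\begin{equation}\label{eq:gd}
|\partial_ug_i|\le C(1+|\varepsilon_i|)d_i^+,\qquad|\partial_lg_i|\le C(1+|\varepsilon_i|)d_i^-.
\end{equation}

Let $\zeta_k=\sum_{i\in k}\partial_u\Gamma_i+\sum_{i\in k+1}\partial_l\Gamma_i$. The mean of $f_i$ under $N(\mu_i,a^{-2})$ is zero. So the average of $\Gamma_i$ over cells, weighted by the cell probabilities, is zero for all thresholds and all $a$. Differentiating this identity, with the function $b$ held fixed, gives
\begin{equation}\label{eq:bartlett}
\E\zeta_k=-\sum_i\E[\ell_i\xi_{ik}],\qquad\sum_i\E\,\partial_a\Gamma_i=-\sum_i\E[\ell_ig_i].
\end{equation}
The first quantity is zero for $k\in\mathcal A$, and the second equals $-J$. The identities \eqref{eq:bartlett} also hold with $b=0$, that is, with $g_i$ in place of $\Gamma_i$ and $\ell_i$.

\paragraph{The coefficients $b_k$.}
Let $c_k=\sum_i\E[g_i\xi_{ik}]$ and $B_k=\E[\sum_{i\in k}d_i^++\sum_{i\in k+1}d_i^-]$. The coefficients solve $H_{\mathcal A}(b_k)=(c_k)$, where $H_{\mathcal A}$ is the covariance matrix of $(\xi_k:k\in\mathcal A)$. By the information identity and \eqref{eq:hess}, this matrix has nonpositive off-diagonal entries, and its $k$th row sum is at least $B_k$. Examining a row at which $|b_k|$ is largest, and using $H_{\mathcal A}\succeq{\rm diag}(B_k)$, gives
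\begin{equation}\label{eq:b}
\max_k|b_k|\le\max_{k\in\mathcal A}\frac{|c_k|}{B_k},\qquad
\sum_i\E(g_i-\ell_i)^2\le\sum_{k\in\mathcal A}\frac{c_k^2}{B_k}.
\end{equation}
For a large enough $C$, means farther than $C\sqrt{\log N}$ from $t_k$ contribute at most $1/2$ to $m_k$ and to $|c_k|$. For $k\in\mathcal A$, \eqref{eq:dlow} therefore gives $B_k\gtrsim1$, while \eqref{eq:gd} and \eqref{eq:bartlett} give $|c_k|\lesssim B_k+1$. Hence $\max_k|b_k|\lesssim1$.

\paragraph{Exceptional categories.}
A \emph{cell sum} is a variable $X_k=\sum_{i\in k}F_k(\mu_i)$ with $|F_k(\mu)|\le C(1+|\mu-t_k|)^C$. We use finitely many kinds: $n_k$, and the sums of the first two derivatives of $V_i$, $g_i$ and $\Gamma_i/(1+\max_j|b_j|)$. Call an integer $k$ \emph{bad} if either of the following holds:
\begin{itemize}
\item some $i\in k$ has $|\varepsilon_i|>(\log N)^{2/3}$ or $|W_i-Z_i|>(\log N)^2$;
\item one of these cell sums has $|X_k-\E X_k|>N^\eta(1+m_k)^{1/2}$.
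\end{itemize}
The expected number of bad integers is $O(nN^{-s})$ for every $s>0$. For the first condition this follows from Lemma \ref{lem:exp} and the normal tail. For the second, put $M_{k,s}=\E\sum_{i\in k}|F_k(\mu_i)|^s$. Then $\sum_kM_{k,s}\le C_sn$ and $M_{k,2}\le C(\log N)^C(1+m_k)$. For $s\ge2$, the inequality of \citet{rosenthal70} gives $\E|X_k-\E X_k|^s\le C_s(M_{k,2}^{s/2}+M_{k,s})$. Thus
\[
\sum_k\frac{\E|X_k-\E X_k|^s}{(1+m_k)^{s/2}}\le C_sn(\log N)^{Cs},
\]
and Markov's inequality with $s$ large proves the claim.

Call an occupied category $k$ \emph{good} if none of $k-1$, $k$, $k+1$, $k^-$, $k^+$ and $k^+-1$ is bad. Each bad integer prevents at most six categories from being good. Put $\Lambda_k=\sum_{i\in k}(1+|\varepsilon_i|+|W_i-Z_i|)$. Lemma \ref{lem:exp} and $m_k\le CN$ give $\sum_k\E\Lambda_k^s\le C_snN^{2s}$ for $s\ge1$. Every error term attached below to a category $k$ is bounded by a polynomial in $N$, $\Lambda_{k^-}$, $\Lambda_k$ and $\Lambda_{k^+}$. By the Cauchy--Schwarz inequality, the sum of such terms over the categories that are not good has expectation $O(nN^{-s})$ for every $s$. We call such a quantity \emph{negligible}. It therefore suffices to bound error terms at good categories.

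When $|\mu_i-t_k|\le(\log N)^{2/3}$, the probabilities of the cells $k$ and $k\pm1$ have ratios $\lesssim1$. The other means contribute $O(1)$ to $m_{k\pm1}$. So $1+m_{k\pm1}\lesssim1+m_k$, and at a good category
\begin{equation}\label{eq:counts}
n_k\lesssim1+m_k\lesssim n_k,\qquad n_k\lesssim1+n_{k\pm1}\lesssim n_k,\qquad n_{k^+}\lesssim1+n_{k^+-1}.
\end{equation}
In particular, if $k$ is good and one of $k\pm1$ is empty, then $n_k+n_{k^+}\lesssim1$.

\paragraph{The implicit thresholds.}
For occupied $k$, let $T_k=\max_{i\in k}W_i$, let $i_k$ be the index attaining the maximum, and put $D_k=T_k-t_k$. Set $D_k=0$ for empty $k$. Given the data and the indices $i_k$, the vector $T$ has density proportional to $e^{-V}$ on the cone of increasing sequences, where
\[
V(T)=\sum_{k\text{ occupied}}\Big\{\frac{a^2}{2}(T_k-\mu_{i_k})^2+\sum_{i\in k,\,i\ne i_k}V_i(T_{k^-},T_k)\Big\}
\]
and $T_{k^-}=-\infty$ for the lowest category. Given $T$ as well, the remaining $W_i$ are independent normals truncated to $(T_{k^-},T_k)$.

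\begin{lemma}\label{lem:energy}
For $s=2$ and $s=4$, up to a negligible term,
\[
\E\sum_kn_kD_k^s\lesssim\E\sum_{k\text{ occupied}}n_k^{1-s/2}+n\delta^s.
\]
\end{lemma}

\begin{proof}
Put $v_k=D_k^{s-1}$. On the face $\{T_{k^-}=T_k\}$ we have $D_{k^-}>D_k$, so Lemma \ref{lem:ibp} applies. With $t$ denoting the vector of true thresholds of the occupied categories, and sums taken over those categories, it gives
\begin{equation}\label{eq:energy}
\av{v^\top\{\nabla V(T)-\nabla V(t)\}}\le\sum_k\av{(s-1)D_k^{s-2}+|\partial_kV(t)|\,|D_k|^{s-1}}.
\end{equation}

On the left, the quadratic part of $V$ contributes $a^2\sum_kD_k^s$. By \eqref{eq:hess}, a term $V_i$ with $i\in k$ contributes the average, along the segment from $t$ to $T$, of
\[
w_i^-w_i^+(v_k-v_{k^-})(D_k-D_{k^-})+d_i^-D_{k^-}^s+d_i^+D_k^s .
\]
For the lowest category only the last term is present. All three terms are nonnegative. If $k$ is good and $k^-=k-1$, then $|D_{k-1}|+|D_k|\lesssim1$. So \eqref{eq:dlow} holds on a fraction $\gtrsim1$ of the segment, and the contribution of $V_i$ is $\gtrsim D_k^s$. If $k$ is good and $k-1$ is empty, then $n_k\lesssim1$ and the quadratic part suffices. The quantity averaged on the left of \eqref{eq:energy} is therefore $\gtrsim\sum_{k\text{ good}}n_kD_k^s$.

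On the right, we claim that $|\partial_kV(t)|\lesssim n_k^{1/2}+|\delta|n_k$ for good $k$. Suppose first that $k\pm1$ are both occupied. Since $\xi_k=\sum_{i\in k}w_i^+-\sum_{i\in k+1}w_i^-$, we have $|\partial_kV(t)+\xi_k|\lesssim1+|\delta|n_k$. Moreover $\xi_k$ is a difference of cell sums and has mean zero, so $|\xi_k|\lesssim n_k^{1/2}$. If instead one of $k\pm1$ is empty, then by \eqref{eq:counts} the derivative consists of $\lesssim1$ terms, each of size $\lesssim1$. This proves the claim.

Finally, by Young's inequality, for $0<\theta<1$,
\[
D_k^{s-2}+(n_k^{1/2}+|\delta|n_k)|D_k|^{s-1}\le\theta n_kD_k^s+C\theta^{-3}(n_k^{1-s/2}+n_k\delta^s).
\]
Take expectations in \eqref{eq:energy}, and choose $\theta\gtrsim1$ small enough that the first term is absorbed by the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Split \eqref{eq:Uf} by categories. If $k-1$ and $k$ are occupied, conditioning on $T$ and the indices shows that the contribution of category $k$ is
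\begin{equation}\label{eq:cell}
\Big\langle\sum_{i\in k}\Gamma_i(T_{k-1},T_k,a)+\sigma_k\Big\rangle,\qquad
\sigma_k=f_{i_k}(T_k,a)-\Gamma_{i_k}(T_{k-1},T_k,a).
\end{equation}
At a good category $|\sigma_k|\lesssim1$, and
\[
\big|\Gamma_i(T_{k-1},T_k,a)-\ell_i-\delta\,\partial_a\Gamma_i-D_{k-1}\partial_l\Gamma_i-D_k\partial_u\Gamma_i\big|\lesssim\delta^2+D_{k-1}^2+D_k^2 .
\]
If $k$ is good and $k-1$ is empty, then $n_k\lesssim1$. In that case, replacing each $f_i(W_i,a)$, $i\in k$, by the same linear expression costs $\lesssim1$ in total. Summing over categories and using \eqref{eq:counts},
\[
\E\Big|U(a)-\sum_i\ell_i-\delta\sum_i\partial_a\Gamma_i-\sum_k\zeta_k\av{D_k}\Big|\lesssim\bar K+n\delta^2+\E\sum_kn_kD_k^2 .
\]
Negligible terms have been absorbed using $n\le CN\bar K$.

At a good category $|\zeta_k|\lesssim n_k^{1/2}$. For $k\in\mathcal A$ this holds because $\E\zeta_k=0$, and for $k\notin\mathcal A$ because $n_k+n_{k+1}\lesssim1$. So $|\zeta_kD_k|\lesssim1+n_kD_k^2$. Also, $\sum_i\partial_a\Gamma_i$ has mean $-J$ and variance $\lesssim n$, and $|\delta|\sqrt n\le\bar K+n\delta^2$. Lemma \ref{lem:energy} gives $\E\sum_kn_kD_k^2\lesssim\bar K+n\delta^2$. As $\eta$ was arbitrary, the theorem follows.
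\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
\emph{Positivity of $\kappa$.}
Let $Q(l,u)$ be the second moment of a standard normal variable truncated to $(l,u)$. Then $p''(z)/p(z)=Q(z-h,z)-1$, so $\gamma(h)=\int\phi(z)Q(z-h,z)\,dz-1$ and $\gamma(0+)=0$. Differentiate in $h$, substitute $y=z-h/2$, and drop the term that is odd in $y$. This gives
\[
\gamma'(h)=\int\frac{\phi(y+h/2)\phi(y-h/2)}{p(y+h/2)}\Big\{y^2+\frac{h^2}{4}-Q\Big(y-\frac h2,\,y+\frac h2\Big)\Big\}\,dy .
\]
Write the truncated variable as $y+X$. Then $|X|<h/2$ and $y\,\E X\le0$, so the expression in braces is positive. Thus $\gamma'>0$, $\gamma>0$ and $\kappa>0$.

For a cell $(l,u)$ of any width, with probability $P=\Phi(u-\mu)-\Phi(l-\mu)$, we have $P\,\partial_ug=\phi(u-\mu)\{1-(u-\mu)^2-g\}$ at $a=1$. Integrating, and then reflecting, gives
\begin{equation}\label{eq:gamma}
\int P\,\partial_ug\,d\mu=\gamma(u-l),\qquad\int P\,\partial_lg\,d\mu=-\gamma(u-l).
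\end{equation}
From now on put $m=n/K$ and $\lambda=m/h$. Then $m\to\infty$, and $N$ is of order $m$.

\smallskip
\emph{The case $K<m^{2/3}$.}
Here $K<n^{2/5}$ and $\bar K\le K+O(\log n)$. So $\kappa K$ and the error in Theorem \ref{thm:upper} are both $o(\sqrt n)$. Let $e_k$ be the distance from $t_k$ to the nearer end of the design interval. If $t_k$ is inside the interval then $B_k\ge cm$, and flatness with \eqref{eq:bartlett} and \eqref{eq:gamma} gives $|c_k|\le C(1+me^{-e_k})$. If $t_k$ is outside, \eqref{eq:gd} and the Cauchy--Schwarz inequality give $c_k^2/B_k\le Cme^{-e_k}$. By \eqref{eq:b},
\[
\sum_i\E g_i^2-J=\sum_i\E(g_i-\ell_i)^2\le C(m+K/m)=o(n).
\]
The result follows from Theorem \ref{thm:upper} and \eqref{eq:info}. By passing to subsequences, we may assume for the rest of the proof that $K\ge m^{2/3}$.

\smallskip
\emph{A second-order expansion.}
We now use \eqref{eq:Uf} and \eqref{eq:cell} with $b=0$, so that $\zeta_k$ and $\sigma_k$ are formed from $g_i$. Let $\mathcal I$ be the set of $k$ for which $t_k$ is in the design interval and at least $\log N$ from its ends. Then $|\mathcal I|=K-O(\log m)$. For $k$ in or adjacent to $\mathcal I$, flatness shows that the expectation of each cell sum is within $O(1)$ of its value under $\nu(d\mu)=\lambda\,d\mu$ on $\mathbb R$. Such a category is bad if $n_k<m/2$, so the empty ones contribute negligibly. Outside $\mathcal I$, the expected number of occupied categories is $\lesssim1$ and the expected number of observations is $\lesssim m$.

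Put $\rho=1+K/m$, so that $\rho\le2Km^{-2/3}$ and $n\delta^2=O(\rho)$. Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:mom}
\E\sum_kn_kD_k^2\lesssim K,\qquad\E\sum_kn_kD_k^4\lesssim\rho .
\end{equation}
Let $D$, $\xi$ and $\zeta$ denote vectors indexed by $\mathcal I$. Let $H$ and $M$ be the expected Hessian matrices of $\sum_iV_i$ and $\sum_ig_i$ with respect to the thresholds in $\mathcal I$, computed under $\lambda\,d\mu$. Both are tridiagonal, with operator norm $O(m)$. By \eqref{eq:hess},
\[
H=\lambda(A\Delta+B\,{\rm Id}),\qquad\|H^{-1}\|=O(1/m),
\]
where $\Delta$ has $2$ on the diagonal and $-1$ next to it.

In the first term of \eqref{eq:cell}, replace $T_k$ by $t_k$ for $k\notin\mathcal I$. By H\"older's inequality, the expected cost is $\lesssim\E\sum_{k\notin\mathcal I}n_k|D_k|\lesssim m^{3/4}\rho^{1/4}$. The terms $\sigma_k$ with $k\notin\mathcal I$, and the good categories whose lower neighbor is empty, cost $\lesssim1$ in total. Next expand to first order in $\delta$ and to second order in $D$, and replace the Hessian by $M$. By \eqref{eq:mom}, the expected cost of this step is
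\[
\lesssim n\delta^2+\E\sum_{k\in\mathcal I}\big(m|D_k|^3+m|\delta D_k|+m^{1/2}D_k^2\big)\lesssim(K\rho)^{1/2}.
\]
We have $m^{3/4}\rho^{1/4}\le2\sqrt n\,m^{-1/12}$ and $(K\rho)^{1/2}\le2Km^{-1/3}$. Also $\sum_i\partial_ag_i=-nI+o_p(n)$, by \eqref{eq:info} and \eqref{eq:bartlett}. Taking $\eta$ small enough, here and below, we obtain
\begin{equation}\label{eq:expand}
U(a)=\sum_ig_i-\delta nI+\sum_{k\in\mathcal I}\av{\sigma_k}+\av{\zeta^\top D+\tfrac12D^\top MD}+o_p(K+\sqrt n),
\end{equation}
where $\sigma_k=0$ if $k-1$ or $k$ is empty.

\smallskip
\emph{The largest observation of each category.}
Let $\bar D_k=|D_{k-1}|+|D_k|+|D_{k+1}|$. Given $T$, the index $i_k$ equals $i\in k$ with probability proportional to $w_i^+$. So the conditional mean of $\sigma_k$ is $\sum_{i\in k}\partial_ug_i/\sum_{i\in k}w_i^+$, evaluated at $(T_{k-1},T_k,a)$. At a good category this weighted average is $\lesssim1$ in size, as are its derivatives while $\bar D_k\le h/4$. At the true cell and $a=1$, its numerator and denominator have means $\lambda\gamma(h)+O(1)$ and $\lambda+O(1)$, by \eqref{eq:gamma}. It therefore differs from $\gamma(h)$ by $\lesssim m^{-1/2}+|\delta|+\bar D_k$. Summing and using \eqref{eq:mom},
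\begin{equation}\label{eq:sigma}
\sum_{k\in\mathcal I}\av{\sigma_k}=\gamma(h)K+o_p(K).
\end{equation}

\smallskip
\emph{The first two moments of $D$.}
For $k\in\mathcal I$, put $\chi_k=\chi(D_{k-1})\chi(D_k)\chi(D_{k+1})$ and $F_k=\chi_k\partial_kV(T)-\partial_k\chi_k$. Set both to zero if one of these three categories is empty. The factor $\chi_k$ vanishes when $T_k$ is near one of its neighbors, so integration by parts in $T_k$ has no boundary term. It gives
\begin{equation}\label{eq:F}
\av{F_k}=0,\qquad\av{F_kD_j}=\av{\chi_k}1\{j=k\}.
\end{equation}
Define a remainder vector $R$ by $F=HD-\xi+R$. At a good category other than the two ends of $\mathcal I$,
\[
|R_k|\lesssim1+m|\delta|+m\bar D_k^2 .
\]
If $\bar D_k<h/8$, this is Taylor's theorem for $\partial_kV$, because the empirical Hessian differs from $H$ by $\lesssim m^{1/2}$ in each entry and $m^{1/2}\bar D_k\le1+m\bar D_k^2$. If $\bar D_k\ge h/8$, then each of $F_k$, $(HD)_k$ and $\xi_k$ is $\lesssim m$ in size, so the bound holds again. At each end of $\mathcal I$ there is an additional term $Cm|D_j|$, where $j$ is the adjacent index outside $\mathcal I$, and $\E D_j^4\lesssim\rho/m$. By \eqref{eq:mom} and $K\ge m^{2/3}$,
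\[
\E\|R\|^2\lesssim m\rho+m^{3/2}\rho^{1/2}\lesssim m^{5/6}K .
\]
We also have $\E\|D\|^2\lesssim K/m$, $\E\sum_k(1-\chi_k)\lesssim K/m$ and $\E\|\xi\|^2+\E\|\zeta\|^2=O(mK)$. The last bound uses $\E\zeta_k=O(1)$, which follows from \eqref{eq:gamma}.

Substitute $D=H^{-1}(\xi+F-R)$ and use \eqref{eq:F}. By the Cauchy--Schwarz inequality, each term involving $R$ has expected size $\lesssim Km^{-1/12}$. Hence
\begin{align*}
\av{\zeta^\top D}&=\zeta^\top H^{-1}\xi+o_p(K),\\
\av{D^\top MD}&=\av{D}^\top MH^{-1}\xi+\tr(MH^{-1})+o_p(K)\\
&=\xi^\top H^{-1}MH^{-1}\xi+\tr(MH^{-1})+o_p(K).
\end{align*}

\smallskip
\emph{Evaluation of the constant.}
The vectors $\xi$ and $\zeta$ are sums of independent contributions $\xi^{(i)}$ and $\zeta^{(i)}$ from the observations. Each contribution has at most two nonzero coordinates, which are adjacent, and its norm has a bounded fourth moment. So the covariance matrices of $\xi$ and $\zeta$ have norm $O(m)$. The two bilinear forms above have matrices of norm $O(1/m)$.

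Centering $\zeta$ changes the first form by $O_p(\sqrt{K/m})$. After centering, the terms of either form that involve two different observations have total variance $O(K)$. The terms that involve a single observation have total variance $O(n/m^2)$. Both forms therefore equal their expectations up to $o_p(K)$.

Let $\Sigma=\sum_i\E[\xi^{(i)}\zeta^{(i)\top}]$, computed under $\lambda\,d\mu$. Since $\E\xi^{(i)}=0$, the matrices $\E[\xi\zeta^\top]-\Sigma$ and $\E[\xi\xi^\top]-H$ are tridiagonal, with entries $O(1)$. It follows that
\[
\av{\zeta^\top D+\tfrac12D^\top MD}=\tr\{H^{-1}(\Sigma+M)\}+o_p(K).
\]
For arbitrary thresholds, \eqref{eq:gamma} shows that the expectation of $\zeta_j$ under $\lambda\,d\mu$ is
\[
\lambda\{\gamma(t_j-t_{j-1})-\gamma(t_{j+1}-t_j)\}.
\]
Differentiate this identity in $t_k$ at the regular grid. The derivative of the cell probabilities gives $\Sigma_{kj}$, and the derivative of $\zeta_j$ gives $M_{kj}$. Therefore $\Sigma+M=\lambda\gamma'(h)\Delta$.

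The eigenvalues of $\Delta$ are $2-2\cos\{\pi j/(|\mathcal I|+1)\}$ for $j=1,\ldots,|\mathcal I|$. Consequently
\begin{align*}
\frac{\tr\{H^{-1}(\Sigma+M)\}}{K}&\to\frac{\gamma'(h)}{\pi}\int_0^\pi\frac{2-2\cos\theta}{A(2-2\cos\theta)+B}\,d\theta\\
&=\frac{\gamma'(h)}{A}\left(1-\sqrt{\frac{B}{B+4A}}\right).
\end{align*}
Together with \eqref{eq:expand} and \eqref{eq:sigma}, this proves the theorem.
\end{proof}

\end{document}
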